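\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathcal{C}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bf The Decomposable Intersection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that finding two minimally intersecting members of a set system is NP-hard even when
linear programming gives the optimal intersection pattern for every number of members.
This happens in integral box-TDI polytopes with the integer decomposition property.
We also show that recognizing this property is $\Pi_2^p$-complete.
\end{abstract}

\section{Introduction}

Suppose that $n$ routes are to be prepared for a shipment, and that every edge lying on all
of them must be guarded. Kaibel, Onn and Sarrabezolles \cite{KOS} choose the routes in two
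steps. First, a linear program decides how many routes will use each edge. Second, an
algorithmic version of a theorem of Baum and Trotter \cite{BT} turns these numbers into routes.
Both steps work for every totally unimodular system. We ask whether the second step comes for
free. If the linear program always gives the right numbers for a set system, can sets realizing
these numbers be found efficiently?

To make this precise, let $P\subseteq[0,1]^d$ be a nonempty rational polytope, and call the
points of $S:=P\cap\{0,1\}^d$ its {\em members}. Two members are {\em disjoint} if their
supports are. The {\em load} of $x=(x^1,\dots,x^n)\in S^n$ is $\sum_k x^k$. Following
\cite{KOS}, the {\em compression} $\bar x\in\{0,1\}^{dn}$ has $\bar x^k_i=1$ if and only if the
$i$-th entry of the load is at least $k$, and the {\em vulnerability vector} $(f_1,\dots,f_n)$
has $f_k:=\sum_i\bar x^k_i$. The {\em intersection problem} asks for $x\in S^n$ minimizing
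$f_n$, then $f_{n-1}$, and so on, with $n$ given in unary. It is the case $c^k_i=(d+1)^{k-1}$ of
\begin{equation}\label{shifted}
\min\{c\bar x\ :\ x\in S^n\}\ ,
\end{equation}
where $c=(c^1,\dots,c^n)\in\Z^{dn}$ is {\em nondecreasing}, meaning $c^1\leq\cdots\leq c^n$.
The linear program of \cite{KOS}, written for general $P$, is the relaxation
\begin{equation}\label{LP}
\min\Big\{cx\ :\ \sum_{k=1}^n x^k\in nP\,,\ x\in[0,1]^{dn}\Big\}\ .
\end{equation}
Call $P$ {\em exact} if \eqref{shifted} and \eqref{LP} have the same optimal value for every $n$
and every nondecreasing $c$.

Exactness combines two classical properties. A polytope $P$ is {\em decomposable}, or has the
{\em integer decomposition property}, if for all $n\geq1$ every integer point of $nP$ is a sum
of $n$ integer points of $P$. It is {\em fully box-integer} if $\{w\in nP:l\leq w\leq u\}$ has
only integer vertices for all $n\geq1$ and $l,u\in\Z^d$. By \cite{CGR}, the latter means that
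$P$ is integral and box-totally dual integral (box-TDI). Lemma \ref{exact} below shows that $P$
is exact if and only if it has both properties, and that the compression of an optimal solution
is then computable in polynomial time.

The polytopes of \cite{KOS} are exact, and so are matroid polytopes, over which Levin and Onn
\cite{LO} solved \eqref{shifted}. For a third exact class, the intersections of two strongly
base orderable matroids, they computed the optimal value and asked whether a solution can be
found as well. Gajarsk\'y, Hlin\v{e}n\'y, Kouteck\'y and Onn \cite[Lemma 4.3]{GHKO} treated all
decomposable polytopes, but assumed one oracle for the optimal load and another for decomposing
it. In the known hard cases, such as perfect matchings in cubic graphs \cite{LO} and common
bases of two matroids \cite{BS}, the optimal value is already hard to compute. To our knowledge,
it has not been asked whether exactness alone suffices. We show that it does not.

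\begin{theorem}\label{main}
Over exact polytopes, given by linear inequalities with auxiliary variables, the optimal
vulnerability vector is computable in polynomial time. But unless
$\mathsf{P}=\mathsf{NP}$, no polynomial time algorithm solves the intersection problem over
all of them, even for $n=2$ and when two disjoint members exist.
\end{theorem}

So the second oracle of \cite{GHKO} cannot be derived from the first, and a positive answer to
the question of \cite{LO} would have to use more than box-total dual integrality and
decomposability.

The polytopes that we build for Theorem \ref{main} have exponentially many facets. If we ask only
for decomposability, then the facets can be listed, and even approximation is hard.

\begin{theorem}\label{gap}
There is an $\epsilon>0$ for which the following task cannot be done in polynomial time unless
$\mathsf{P}=\mathsf{NP}$. Given $A,b$ such that $\{x:Ax\leq b\}\subseteq[0,1]^d$ is decomposable
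and has two disjoint members, find two members with $f_2\leq\epsilon d$.
\end{theorem}

The same construction determines the complexity of recognizing decomposability. The related
results that we know stay on the first level of the polynomial hierarchy. It is coNP-complete to
recognize integral polyhedra \cite{PY}, Hilbert bases \cite{Pap}, and decomposable facets of
certain Cayley polytopes \cite{QL}. In the last two problems the generators can be listed in
polynomial time. For polytopes given by inequalities we obtain the following.

\begin{theorem}\label{recognition}
Deciding whether a polytope $P=\{x:Ax\leq b\}$ is decomposable is $\Pi_2^p$-complete. This holds
even for $0/1$ polytopes in which every integer point of $nP$ is a sum of $n$ members for all
$n\neq2$.
\end{theorem}

Section \ref{proofs} contains the proofs. In Section \ref{remarks} we discuss systems of
equations, give an explicit exact class on which the problem is at least as hard as factoring,
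and show that for nearly totally unimodular matrices already the first step is hard.

\section{Proofs}\label{proofs}

We write $\zero$ and $\one$ for the all-zero and all-one vectors, and put
$y(C):=\sum_{i\in C}y_i$. A number is {\em fractional} if it is not an integer.

\subsection{Exact polytopes}

We first describe exactness polyhedrally. The ``if'' part is essentially the argument of
\cite{KOS}; see also \cite{GHKO}.

\begin{lemma}\label{exact}
A nonempty rational polytope $P\subseteq[0,1]^d$ is exact if and only if it is decomposable and
fully box-integer. In that case, given $n$, a nondecreasing $c$, and a linear description of $P$
with auxiliary variables, the compression of an optimal solution to \eqref{shifted} is computable
in polynomial time.
\end{lemma}

\begin{proof}
For $w\in[0,n]^d$ define $x(w)$ by $x(w)^k_i:=\min\{1,\max\{0,w_i-k+1\}\}$, and let
$h(w):=c\,x(w)$. As $c$ is nondecreasing, $x(w)$ is a cheapest $x\in[0,1]^{dn}$ with
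$\sum_kx^k=w$. If $w$ is the load of $x\in S^n$ then $x(w)=\bar x$. So \eqref{LP} minimizes $h$
over $nP$, and \eqref{shifted} minimizes $h$ over the sums of $n$ members.

Suppose that $P$ has both properties, and compute a minimizer $w$ of $h$ over $nP$ by solving
\eqref{LP}. On the integral polytope
$\{w'\in nP:\lfloor w\rfloor\leq w'\leq\lceil w\rceil\}$ the function $h$ is affine. Its
lexicographically smallest minimizer $w^*$ there is a vertex, and is found by linear programming.
Being integer, $w^*$ is a sum of $n$ members. So $P$ is exact, and $x(w^*)$ is the required
compression.

Conversely, let $P$ be exact, let $l,u\in\Z^d$, and let $w$ be a vertex of
$\{w'\in nP:l\leq w'\leq u\}$. Take $a\in\Z^d$ such that $w$ is the unique minimizer of $aw'$
over this polytope. Add to $aw'$ a large integer multiple of the $\ell_1$-distance from $w'$ to
the box $[l,u]$. The resulting function has $w$ as its unique minimizer over $nP$, and up to a
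constant it is the function $h$ of a nondecreasing $c$. So $w$ is a sum of $n$ members. This
gives full box-integrality, and the case $l=u$ gives decomposability.
\end{proof}

Now let $\varphi$ be a 3-CNF formula, and number the occurrences of literals in it by $1,\dots,m$.
Let $\C^+$ consist of all pairs formed by a positive and a negative occurrence of the same
variable. Let $\C^-$ consist of the clauses, viewed as disjoint triples of occurrences. A
{\em transversal} of a family is a $y\in\{0,1\}^m$ with $y(C)\geq1$ for all its sets $C$. Call $y$
{\em satisfying} if $y$ is a transversal of $\C^+$ and $\one-y$ is a transversal of $\C^-$. The
occurrences that are false under a satisfying assignment form a satisfying vector. Conversely,
if $y$ is satisfying, then the occurrences $i$ with $y_i=0$ can all be made true, and this
satisfies $\varphi$.

We define a polytope $Q$ in the variables $y=(y_1,\dots,y_m)$ and $z=(z_0,\dots,z_m)$ by writing
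down $nQ$ for all $n$ at once. With
$$t_0:=n-z_0-z_m\,,\qquad t_i:=z_i-z_{i-1}\,,\quad i=1,\dots,m\,,$$
it is given by
\begin{align}
&|t_0|+|t_1|+\cdots+|t_m|\leq n\,,\label{cross}\\
&0\leq y_i\leq n-|t_i|\,,\quad i=1,\dots,m\,,\label{link}\\
&y(C)\geq t_0\ \text{ for }C\in\C^+\,,\qquad y(C)\geq -t_0\ \text{ for }C\in\C^-\,.\label{cover}
\end{align}
Replacing each $|t_i|$ by a new variable bounded below by $t_i$ and $-t_i$ gives a linear
description of polynomial size.

Let $v^{0,+}:=\zero\in\R^{m+1}$. For $i=1,\dots,m$ let $v^{i,+}$ consist of $i$ zeros followed by
$m+1-i$ ones. Put $v^{i,-}:=\one-v^{i,+}$ for $i=0,\dots,m$. For $n=1$, the vector $z=v^{i,\pm}$
has $t_i=\pm1$ and all other $t_j$ zero. Given $(y,z)\in nQ$, set
$$\lambda_i:=|t_i|\,,\qquad T:=\frac12\Big(n-\sum_{i=0}^m\lambda_i\Big)\geq0\,,$$
and let $v^i$ be $v^{i,+}$ if $t_i\geq0$ and $v^{i,-}$ otherwise. Since $\sum_it_i=n-2z_0$, the
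linear map $(n,z)\mapsto(n,t)$ is injective. Comparing images under it, we get
\begin{equation}\label{zsum}
z=\sum_{i=0}^m\lambda_iv^i+T\,\one\,,\qquad n=\sum_{i=0}^m\lambda_i+2T\ .
\end{equation}
The identity $\sum_it_i=n-2z_0$ also shows that $T$ is an integer whenever $z$ is. It follows that
$Q\subseteq[0,1]^{2m+1}$ and that its members are the following:
\begin{itemize}
\item $(y,\zero)$ with $y$ a transversal of $\C^+$;
\item $(y,\one)$ with $y$ a transversal of $\C^-$;
\item $(y,v^{i,+})$ and $(y,v^{i,-})$ with $i\geq1$, $y\in\{0,1\}^m$ and $y_i=0$.
\end{itemize}
Members of the third kind ignore $\varphi$. Two of them can add up to $(y,\one)$ whenever
$y\in\{0,1,2\}^m$ has a zero entry, but never to $(\one,\one)$. This is the idea of the construction.

\begin{lemma}\label{decomposable}
If $\varphi$ is satisfiable then $Q$ is decomposable.
\end{lemma}

\begin{proof}
Let $(y,z)\in nQ$ be integer. We distribute $y$ among the summands in \eqref{zsum}.

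Let $\C:=\C^+$ if $t_0\geq0$ and $\C:=\C^-$ otherwise, and put $y'_i:=\min\{y_i,\lambda_0\}$.
By \eqref{cover} we have $y'(C)\geq\lambda_0$ for all $C\in\C$. Hence $y'$ is a sum of
$\lambda_0$ transversals of $\C$. Indeed, for $\C^+$, put an occurrence $i$ into the first $y'_i$
of $\lambda_0$ vectors if it is positive, and into the last $y'_i$ if it is negative. For $\C^-$,
treat each clause separately, and put each of its occurrences $i$ into the next $y'_i$ vectors
in cyclic order. Attaching $v^0$ to these transversals gives $\lambda_0$ members.

By \eqref{cross} and \eqref{link}, for $i=1,\dots,m$ we have
$$0\ \leq\ y_i-y'_i\ \leq\ n-\lambda_0-\lambda_i\ =\ \sum_{j\neq0,i}\lambda_j+2T\ .$$
So we can form, for each $j\geq1$, $\lambda_j$ members of the third kind with $z$-part $v^j$,
in such a way that at most $2T$ units of each $y_i$ remain. What is left of $(y,z)$ is then a sum
of $T$ points $(\rho,\one)$ with $\rho\in\{0,1,2\}^m$.

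It remains to split each such point into two members. If $\rho_i=0$ for some $i$, split $\rho$
into any two $0/1$ vectors and attach $v^{i,+}$ and $v^{i,-}$. Otherwise $\rho\geq\one$. Take a
satisfying vector $y^*$, and in both $y^*$ and $\one-y^*$ set to $1$ all entries $i$ with
$\rho_i=2$. This gives transversals of $\C^+$ and $\C^-$ with sum $\rho$, and we attach $\zero$
and $\one$ to them.
\end{proof}

\begin{lemma}\label{box}
For every $\varphi$, the polytope $Q$ is fully box-integer.
\end{lemma}

\begin{proof}
Let $(y,z)$ be a vertex of the intersection $R$ of $nQ$ with an integer box. It is enough to show
that $z$ is integer. For then $y$ is a vertex of a polytope defined by integer bounds and by the
inequalities $y(C)\geq\lambda_0$ for just one of $\C^+,\C^-$, those of the other family being
implied by $y\geq\zero$. Since $\C^+$ is the edge set of a bipartite graph and $\C^-$ consists of
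disjoint sets, this system is totally unimodular, and $y$ is integer.

So suppose that $z$ is not integer. Call $C\in\C^+\cup\C^-$ {\em tight} if its inequality in
\eqref{cover} holds with equality. A tight set has $y(C)=\lambda_0$, and if $t_0\neq0$ then all
tight sets lie in the same family. Let $I:=\{i\geq1:y_i+\lambda_i=n\}$. If $i\in I$ lies in a
tight set $C$, then $n=y_i+\lambda_i\leq\lambda_0+\lambda_i\leq n$, and hence
\begin{equation}\label{degenerate}
T=0\,,\qquad\lambda_j=0\ \text{ for }j\neq0,i\,,\qquad y_j=0\ \text{ for }j\in C\setminus\{i\}\ .
\end{equation}
Call an index $i\in\{0,\dots,m\}$ {\em active} if $i\in I$, or if $i=0$ and some set is tight.
Call it {\em frozen} if it is active and $t_i$ is an integer.

We first find $\zeta\neq\zero$ such that a small move of $z$ along $\pm\zeta$ preserves
\eqref{cross}, changes no integer entry of $z$, and changes no frozen $t_i$.

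{\em Case $T>0$.} By \eqref{degenerate}, tight sets do not meet $I$, so some index is not active.
Consider the cycle on the nodes $0,\dots,m$ in which edge $i$ joins $i-1$ and $i$ modulo $m+1$.
Its frozen edges split the nodes into paths, some possibly single nodes. Choose such a path
containing a node $j$ with $z_j$ fractional. Across a frozen edge, either the sum or the difference
of the two entries of $z$ is an integer, so $z$ is fractional on the whole path. Let $\zeta$ be
$0$ off the path and $\pm1$ on it, changing sign along the path only across edge $0$. Since
\eqref{cross} is strict, $\zeta$ is as required.

{\em Case $T=0$.} By \eqref{zsum}, $\lambda$ is not integer. In the list
$$v^{0,+},\ v^{1,-},\dots,v^{m,-},\ v^{0,-},\ v^{1,+},\dots,v^{m,+}$$
the vectors having a $1$ in any given entry are consecutive. So the matrix with columns
$v^0,\dots,v^m$, with a row of ones added, is an interval matrix and is totally unimodular.
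Consider the polytope of all $\lambda'$ with
$\lfloor\lambda\rfloor\leq\lambda'\leq\lceil\lambda\rceil$ and $\sum_i\lambda'_i=n$ for which
$\sum_i\lambda'_iv^i$ agrees with $z$ in the integer entries of $z$. It is integral, so
$\lambda$ is not one of its vertices. Hence there is a $\mu\neq\zero$ with $\sum_i\mu_i=0$,
vanishing wherever $\lambda$ is integer, such that $\zeta:=\sum_i\mu_iv^i$ vanishes wherever $z$
is integer. A small move along $\zeta$ changes each $\lambda_i$ at rate $\mu_i$. So $\zeta$ is
nonzero and is as required.

In both cases, an active $t_i$ either stays fixed or is fractional and thus nonzero. So for active
$i$, the number $\lambda_i$ changes linearly along $\pm\zeta$, at a rate $\pm\mu_i$ which is zero
if $\lambda_i$ is an integer. We now move $y$ to match.

If $\lambda_0$ is an integer, put $J:=\emptyset$. Otherwise choose a subset $J$ of the union of the
tight sets that meets each of them exactly once and has $y_j$ fractional for all $j\in J$. If the
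tight sets lie in $\C^-$, we pick one fractional entry from each. If they lie in $\C^+$, consider
each variable having a tight pair, and the minima of $y$ over its positive and over its negative
occurrences. Its tight pairs are exactly those attaining both minima. The minima add up to
$\lambda_0$, so one of them is fractional, and we put into $J$ all occurrences of that sign
attaining it.

Define $\eta_i:=-\mu_i$ for $i\in I$, $\eta_j:=\mu_0$ for $j\in J$, and $\eta_j:=0$ otherwise.
Suppose that $i\in I$ lies in a tight set $C$. Since $z$ is not integer, \eqref{degenerate} shows
that $\lambda_0$ is fractional, that $\mu_0=-\mu_i$, and that $i$ is the only element of $C$ at
which $y$ is fractional. So $i\in J$, and the two rules agree at $i$. Therefore $\eta$ is well
defined, and $\eta(C)=\mu_0$ for every tight $C$. Also, $\eta$ vanishes wherever $y$ is integer.
Thus small moves along $\pm(\eta,\zeta)$ preserve every constraint of $R$ that holds with
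equality at $(y,z)$. They stay in $R$, which is impossible at a vertex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first statement follows from Lemma \ref{exact}. For the second, given $\varphi$, let
$P:=\{(x,\one-x):x\in Q\}$. Adding complemented coordinates preserves decomposability and full
box-integrality. So if $\varphi$ is satisfiable, then $P$ is exact by the three lemmas.

Two members of $P$ are disjoint if and only if they come from members $(y,z)$ and
$(\one-y,\one-z)$ of $Q$. Here $z=v^{i,\pm}$ with $i\geq1$ is impossible, as it would force both
$y_i=0$ and $1-y_i=0$. So the disjoint pairs correspond to the pairs $(y,\zero),(\one-y,\one)$
with $y$ satisfying.

Suppose that some algorithm solves the intersection problem with $n=2$ in polynomial time over all
exact polytopes having two disjoint members. Run it on $P$, stopping it at its time bound. It
returns two disjoint members if and only if $\varphi$ is satisfiable, and this can be checked.
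So $\mathsf{P}=\mathsf{NP}$.
\end{proof}

\subsection{Explicit systems}

The other two theorems rest on one polytope of fixed dimension. Its first four coordinates can be
decomposed in any way we like, with a single exception. Call $\sigma,\tau\in\{0,1\}^4$ a
{\em bad pair} if $\{\sigma,\tau\}=\{0000,1110\}$.

\begin{lemma}\label{gadget}
There are an integer $q$ and a set $G\subseteq\{0,1\}^4\times\{0,1\}^q$ such that:
\begin{enumerate}
\item[(a)] For $\sigma,\tau\in\{0,1\}^4$, there is a $z$ with $(\sigma,z),(\tau,\one-z)\in G$
if and only if $\sigma,\tau$ is not a bad pair.
\item[(b)] Let $\sigma^1,\dots,\sigma^n\in\{0,1\}^4$ and $z\in\Z^q$ satisfy
$(\sum_k\sigma^k,z)\in n\conv G$. Unless $n=2$ and $\sigma^1,\sigma^2$ is a bad pair, there are
$z^1,\dots,z^n$ with sum $z$ and $(\sigma^k,z^k)\in G$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\pm1,\dots,\pm6$ {\em keys}, and give each key $a$ an affine function $\ell_a$ of $\sigma$:
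\begin{gather*}
\ell_j=\ell_{-j}=1-\sigma_j\,,\quad j=1,2,3\,,\\
\ell_4=\sigma_1\,,\ \ \ell_{-4}=\sigma_2\,,\qquad \ell_5=\sigma_2\,,\ \ \ell_{-5}=\sigma_3\,,\qquad
\ell_6=\sigma_4\,,\ \ \ell_{-6}=1\ .
\end{gather*}
We claim that
\begin{equation}\label{key}
\ell_a(\sigma)=\ell_{-a}(\tau)=1\text{ for some key }a\iff\sigma,\tau\text{ is not a bad pair.}
\end{equation}
No key works for a bad pair. Conversely, if no key works, then $\sigma_4=\tau_4=0$,
$\sigma_j+\tau_j\geq1$ for $j=1,2,3$, and $\sigma_j\tau_{j+1}=\tau_j\sigma_{j+1}=0$ for $j=1,2$.
By symmetry let $\sigma_1=1$. Then in turn $\tau_2=0$, $\sigma_2=1$, $\tau_1=\tau_3=0$ and
$\sigma_3=1$, so the pair is bad.

A {\em bundle} is a set of two or three keys that is not of the form $\{a,-a\}$. We define a
$0/1$ vector $g^a$ for each key. It has seven {\em basic} entries, numbered $0,\dots,6$. On these,
for $j=1,\dots,6$, the vector $g^j$ is the unit vector with $1$ in entry $j$, and $g^{-j}$ is its
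complement. There is one more entry $(B,e)$ for each bundle $B$ and each two-element set
$e\subseteq B$. Fix a basic entry $i(e)$ at which the vectors of the two keys of $e$ differ, and
put $g^a_{(B,e)}:=g^a_{i(e)}$ for all keys $a$. Let $q$ be the total number of entries. For
$a\in B$, obtain $g^{B,a}$ from $g^a$ by flipping the entries $(B,e)$ with $a\in e$. Each such
entry is flipped in two vectors and in opposite directions, so
\begin{equation}\label{relations}
g^a+g^{-a}=\one\,,\qquad\sum_{a\in B}g^{B,a}=\sum_{a\in B}g^a\ .
\end{equation}
Let $G$ consist of all $(\sigma,g^a)$ with $\ell_a(\sigma)=1$, and all $(\sigma,g^{B,a})$ with
$\sigma$ arbitrary. Accordingly, we call the vectors $g^{B,a}$ {\em free}.

To prove (a), suppose that two of our vectors add up to $\one$. By their basic entries, they belong
to opposite keys $a$ and $-a$, so the same entries were flipped in both. If any were flipped, then
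both vectors come from one bundle $B$, and every two-element subset of $B$ containing $a$ contains
$-a$. This gives $B=\{a,-a\}$, which is not a bundle. So the two vectors are $g^a$ and $g^{-a}$,
and (a) follows from \eqref{key}.

To prove (b), write $(\sum_k\sigma^k,z)$ as a nonnegative combination of points of $G$ with total
weight $n$. Let $\alpha_a$ and $\alpha_{B,a}$ be the total weights of the points whose second
part is $g^a$ and $g^{B,a}$, respectively. Since $\ell_a$ is affine and nonnegative on $\{0,1\}^4$,
\begin{equation}\label{room}
\alpha_a\ \leq\ \sum_k\ell_a(\sigma^k)\ .
\end{equation}
For $e=\{a,b\}\subseteq B$ we have $z_{(B,e)}-z_{i(e)}=\pm(\alpha_{B,a}-\alpha_{B,b})$. So, with
$\beta_B:=\min_{a\in B}\alpha_{B,a}$, every $\alpha_{B,a}-\beta_B$ is a nonnegative integer. Set
aside that many copies of the free vector $g^{B,a}$. By \eqref{relations}, what remains of $z$ is
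the integer vector
$$z'=\sum_a\gamma_ag^a\,,\qquad\text{where}\quad\gamma_a:=\alpha_a+\sum_{B\ni a}\beta_B\ ,$$
and the number of vectors still to be chosen is the integer $r:=\sum_a\gamma_a$.

Since $z'_j-z'_0=\gamma_j-\gamma_{-j}$ for $j=1,\dots,6$, the numbers
$\kappa_a:=\max\{\gamma_a-\gamma_{-a},0\}$ are integers. With
$T:=\sum_{j=1}^6\min\{\gamma_j,\gamma_{-j}\}$ we have $z'=\sum_a\kappa_ag^a+T\one$, so $T$ is an
integer, and $r=\sum_a\kappa_a+2T$. Choose $j$ with $\kappa_j+\kappa_{-j}\leq\frac12\sum_a\kappa_a$.
Let $K$ be the multiset with $\kappa_a$ copies of each key $a$, and $T$ further copies of each of
$j$ and $-j$. Then $|K|=r$ and $\sum_{a\in K}g^a=z'$, and neither $j$ nor $-j$ occurs more than
$r/2$ times. We now group the elements of $K$ into bundles. By \eqref{relations}, the vectors of
each bundle formed can be replaced by equally many free vectors.

Suppose first that some key $a$ occurs more than $r/2$ times. Then $a\neq\pm j$, so $a$ occurs
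$\kappa_a$ times and $-a$ does not occur. Pair each other element of $K$ with a copy of $a$. These
pairs are bundles, and the number of copies of $a$ left over is
$$2\kappa_a-r\ \leq\ \gamma_a-\sum_{b\neq a}\gamma_b\ \leq\ \alpha_a\ ,$$
because each bundle containing $a$ contains another key. By \eqref{room}, the leftover copies of
$g^a$ can be given to distinct indices $k$ with $\ell_a(\sigma^k)=1$. The other indices receive
the free vectors.

Suppose now that no key occurs more than $r/2$ times. If $r=0$ we are done, so let $r\geq2$. List
$K$ with equal keys consecutive, and deal it cyclically into $\lfloor r/2\rfloor$ piles. Each pile
consists of two or three distinct keys, so it is a bundle or has the form $\{a,-a\}$. Two piles of
the latter form can be replaced by the bundles $\{1,2\}$ and $\{-1,-2\}$, since the vectors add up
to $2\cdot\one$ either way. So $z$ is either a sum of $n$ free vectors, and we are done, or the sum
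of $\one$ and $n-2$ free vectors. In the latter case there are $k\neq l$ such that
$\sigma^k,\sigma^l$ is not a bad pair. This is assumed if $n=2$, and holds for $n\geq3$ as three
vectors cannot be pairwise bad. Give these two indices the vectors $g^a$ and $g^{-a}$ provided by
\eqref{key}, and give the free vectors to the rest.
\end{proof}

Consider a sentence $\forall u\,\exists v\,\varphi(u,v)$ with $\varphi$ in 3-CNF, where $u$ may be
empty. Let the vector of variables $s$ consist of $v$, a copy $u'$ of $u$, a variable $o$, and a
variable $p_C$ for each clause $C$. We define affine maps from $(u,s)$ to $\R^4$, called
{\em tests}, extending the usual reduction to not-all-equal satisfiability. Write a negated variable
$x$ as $1-x$. Each clause $C$ of $\varphi(u',v)$, with literals $L_1,L_2,L_3$, gives the tests
$$(L_1,\,L_2,\,p_C,\,0)\,,\qquad(1-p_C,\,L_3,\,o,\,0)\ ,$$
and each $u_i$ gives the tests
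$$(u'_i,\,1-o,\,1-o,\,u_i)\,,\qquad(u'_i,\,o,\,o,\,1-u_i)\ .$$
A $0/1$ vector $(u,s)$ {\em fails} a test if the value of the test is $0000$ or $1110$. Replacing
$s$ by $\one-s$ interchanges these two values, so it does not affect which tests are failed. If
$o=0$, the tests of $u_i$ are both passed exactly when $u'_i=u_i$, and the tests of $C$ are both
passed for some value of $p_C$ exactly when $C$ is satisfied. Hence $\varphi(u,\cdot)$ is
satisfiable if and only if $(u,s)$ passes all tests for some $s$.

Let $\pi_1,\dots,\pi_N$ be the tests. Let $Q'$ consist of all $(u,s,z_1,\dots,z_N)$, with the
entries of $u,s$ in $[0,1]$ and $z_j\in\R^q$, that satisfy
$$(\pi_j(u,s),z_j)\in\conv G\,,\qquad j=1,\dots,N\ .$$
As $\conv G$ is one fixed polytope, inequalities defining $Q'$ in these very coordinates can be
written down in polynomial time.

\begin{lemma}\label{sentence}
For $n\neq2$, every integer point of $nQ'$ is a sum of $n$ members. For $n=2$ this holds if and
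only if the sentence is true.
\end{lemma}

\begin{proof}
Let $(\hat u,\hat s,z_1,\dots,z_N)\in nQ'$ be integer, and write $(\hat u,\hat s)$ in any way as
a sum of $n$ $0/1$ vectors $(u^k,s^k)$. The tests are affine, so
$(\sum_k\pi_j(u^k,s^k),z_j)\in n\conv G$ for each $j$. By Lemma \ref{gadget}(b), applied to each
test separately, the $(u^k,s^k)$ extend to members with the required sum, unless $n=2$ and some
test maps $(u^1,s^1),(u^2,s^2)$ to a bad pair. This proves the first statement.

Let $n=2$ and let the sentence be true. Put $u:=\lfloor\hat u/2\rfloor$ and choose $s$ so that
$(u,s)$ passes all tests. Split $\hat u$ arbitrarily, and split $\hat s$ so that $s^1_i=s_i$
whenever $\hat s_i=1$. Suppose that some test gives a bad pair. Its first three entries involve
only variables with $\hat s_i=1$, so they are the same at $s$ as at $s^1$. Its last entry vanishes
at $u^1$ and $u^2$, hence at $u$. So $(u,s)$ fails this test, a contradiction.

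Let the sentence be false, and choose $u$ with $\varphi(u,\cdot)$ unsatisfiable. Then
$(2u,\one,\dots,\one)\in2Q'$, by Lemma \ref{gadget}(a) applied to the pairs $1000,0110$ and
$1001,0111$. Two members with this sum would have the form $(u,s,z_1,\dots,z_N)$ and
$(u,\one-s,\one-z_1,\dots,\one-z_N)$. But $(u,s)$ fails some test, and this test maps $(u,s)$ and
$(u,\one-s)$ to a bad pair, contradicting Lemma \ref{gadget}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
By the PCP theorem \cite{ALMSS}, there is a $\delta>0$ such that it is NP-hard to distinguish
satisfiable 3-CNF formulas from those in which every assignment violates more than a fraction
$\delta$ of the clauses. Let $\varphi$ have $M$ clauses and no unused variables, and form $Q'$
with $u$ empty, so that $N=2M$. For each test $\pi_j$, list its first three entries and the
entries of $z_j$, and then list the complements of all these. This maps $Q'$ onto a polytope
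$P\subseteq[0,1]^d$ with $d=4M(q+3)$. The map only repeats and complements coordinates, and omits
none. So we obtain inequalities for $P$, and $P$ is decomposable whenever $Q'$ is. If $\varphi$ is
satisfiable, then $P$ is decomposable by Lemma \ref{sentence}, and has two disjoint members by
Lemma \ref{gadget}(a).

Put $\epsilon:=\delta/(4(q+3))$, and consider two members of $P$ with
$f_2\leq\epsilon d=\delta M$, coming from vectors $s^1$ and $s^2$. Wherever the members agree in a
coordinate, they have a common $1$ in it or in its complement. So for all but at most $\delta M$
tests they differ in every coordinate listed for the test. By Lemma \ref{gadget}(a), $s^1$ passes
each such test. Complementing $s^1$ if needed to get $o=0$, we obtain an assignment violating at
most $\delta M$ clauses. So an algorithm for the task in the theorem, stopped at its time bound,
would distinguish the two kinds of formulas.
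\end{proof}

\begin{proof}[Proof of Theorem \ref{recognition}]
Deciding the truth of our sentences is $\Pi_2^p$-complete \cite{Sto}, so hardness follows from
Lemma \ref{sentence}. That lemma also shows that $Q'$ is a $0/1$ polytope, since each of its
rational points has the form $w/n$ with $w$ integer and $n\geq3$.

For membership we use the standard fact that $P\subseteq\R^d$ is decomposable if and only if it is
integral and the defining condition holds for all $n\leq d$. Indeed, a decomposable polytope is
integral, as above. And for $n>d$, Carath\'eodory's theorem writes any point of $nP$ as a
nonnegative combination of at most $d+1$ vertices with total weight $n$. Some vertex has weight
at least $1$ and can be subtracted, so induction applies. Now integrality is in coNP, and the
condition for $n\leq d$ is a $\forall\exists$ statement about vectors of polynomial size.
\end{proof}

\section{Remarks}\label{remarks}

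Inequalities are essential in our theorems. Suppose that $P=\{x\in[0,1]^d:Ax=b\}$ is integral,
whether or not $A$ is totally unimodular, and let $w\in nP$ be integer. The points $x\in P$ with
$x_i=0$ where $w_i=0$ and $x_i=1$ where $w_i=n$ form a nonempty face. Each vertex $x$ of this face
satisfies $w-x\in(n-1)P$. So the decomposition algorithm of \cite{KOS} works unchanged for such $P$.

Theorem \ref{main} concerns algorithms that are promised an exact polytope. Some promise is
needed. On a class of exact polytopes recognizable in polynomial time, optimal solutions always
exist and can be verified by Lemma \ref{exact}, so finding them is not NP-hard unless
$\mathsf{NP}=\mathsf{coNP}$ \cite{MP}. But every total NP search problem reduces to the
intersection problem over such a class, since the Cook--Levin reduction turns its instances into
formulas that are always satisfiable. For example, take for each integer $N\geq2$ a formula whose
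satisfying assignments encode the prime factorization of $N$. We get an explicit sequence of exact
polytopes, constructible in time polynomial in $\log N$, in which any two disjoint members reveal
the factors of $N$.

The first step of the method can also fail in the presence of a decomposition theorem. A matrix is
{\em nearly totally unimodular} if it equals $A'+ca^T$, where $c$ is integer and $A'$ with the row
$a^T$ appended is totally unimodular. Gijswijt \cite{Gij} proved decomposability of the integer
hulls of systems with such matrices, and \cite{KOS} suggests using this to extend the algorithm.
No extension to all such matrices exists unless $\mathsf{P}=\mathsf{NP}$. Let $D$ be the incidence
matrix of a digraph, and for $k=1,2$ let $Dx=b^k$ describe the unit flows from $s_k$ to $t_k$.
With two more $0/1$ variables $\xi_1,\xi_2$, consider
$$Dx+(b^2-b^1)\,\xi_1=b^2\,,\qquad \xi_1+\xi_2=1\ .$$
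Its matrix is nearly totally unimodular, with $a$ the unit vector of $\xi_1$. Of two disjoint
solutions, one has $\xi_1=1$ and the other has $\xi_2=1$. So they exist exactly when there are
edge-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$, which is NP-complete to decide
\cite{FHW}. This adapts the reduction given in \cite{KOS} for differing right-hand sides.

Two questions remain. We do not know whether Theorem \ref{main} holds for exact polytopes given
by a list of their facets. Also, our polytopes are not presented as matroid intersections, and the
question of \cite{LO} on strongly base orderable matroids is not settled here.

\end{document}
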